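\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\allowdisplaybreaks

\title{The critical bandwidth for exponential concentration of\\ leave-one-out cross-validation in kernel regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-one-out cross-validation for Gaussian kernel regression is known to concentrate exponentially on log-Sobolev data once a term $n\delta$ is added to the denominator of the estimator. We determine what happens when this stabilizer is small or absent. For the loss $|t-y|^q$, $1\le q\le2$, and covariates with logarithmic Sobolev constant $\sigma^2$, no stabilizer is needed if the bandwidth is at least $\sigma\sqrt{q/2}$. This threshold is exact. For Gaussian data and any smaller bandwidth, exponential concentration fails as $\delta\to0$, and we find the logarithm of the probability of underestimating the risk up to constant factors, jointly in $n$ and $\delta$. We also show that the best speed valid for all bandwidths is $n^{2/(2+q)}$, and that the best speed valid in all dimensions is $n^{1/(1+q)}$.
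\end{abstract}

\noindent\textbf{Keywords:} Leave-one-out cross-validation, Nadaraya--Watson estimator, large deviations, logarithmic Sobolev inequality, stabilized estimators.

\tableofcontents

\section{Introduction}

The prediction error of a kernel smoother is usually assessed by leave-one-out (LOO) cross-validation, in which every response is predicted from the other observations and the losses are averaged. This average is then reported in place of the risk of the fitted curve. One would like a substantial discrepancy between the two to have probability exponentially small in the sample size $n$, as it does for an average of independent light-tailed variables.

Avelin and Viitasaari~\cite{AV} prove such bounds for data satisfying a logarithmic Sobolev inequality, by controlling the gradient of the fitted loss with respect to the data. The Nadaraya--Watson estimator escapes this control because its denominator can be very small. They therefore add a term $n\delta$ to the denominator, and obtain a bound of order $e^{-cn}$ for the absolute loss, with fixed bandwidth $h$ and fixed $\delta>0$ \cite[Section 4.7]{AV}. They also remark that standard estimators which narrowly miss their assumptions appear to concentrate nonetheless \cite[Section 4.5]{AV}. Is the stabilizer needed only for the proof, and if it is really needed, how large must it be?

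In this article we show that the answer depends on how the bandwidth compares with the logarithmic Sobolev constant $\sigma^2$ of the covariates. For the loss $|t-y|^q$, the stabilizer can be dropped whenever $h\ge\sigma\sqrt{q/2}$. For Gaussian data and any smaller bandwidth it cannot be dropped, or even allowed to tend to zero. To be specific, take $\sigma=1$, $\delta=0$ and the absolute loss. The probability that LOO underestimates the risk by a fixed amount is then $e^{-v_n}$, where
\[
 v_n\asymp
 \begin{cases}
  n, & h\ge1/\sqrt2\text{ fixed},\\[2pt]
  \bigl(n(\log n)^{-h/\sqrt2}\bigr)^{1/(1+(1/\sqrt2-h)^2)}, & h<1/\sqrt2\text{ fixed},\\[2pt]
  n^{2/3}, & h\le1/\log n.
 \end{cases}
\]
The slower speeds come from two rare events occurring together. The sample leaves a region of the design almost empty, and an observation inside that region has a very large response. This observation controls the fitted curve on a set which contains no other validation point.

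The classical theory of cross-validation in kernel regression concerns consistency and the optimality of the selected bandwidth, see~\cite{HM,GKKW}. Exponential inequalities for LOO estimates of local rules with bounded loss go back to Devroye and Wagner~\cite{DW}, see also~\cite{CM}. Azadkia~\cite{Az} allows sub-Gaussian noise for nearest neighbors, but works with a fixed design, where the risk at new covariates plays no role. General tail bounds are available under $L^p$ stability~\cite{AMS} and uniform stability~\cite{BKZ,NN}. The Nadaraya--Watson estimator with unbounded responses is not uniformly stable, since one deletion can change a prediction by an arbitrary amount.

There is also work on large deviations of the estimator itself. Pointwise large deviation principles are proved in~\cite{Lou,MPT}. Devroye and Krzy\.zak~\cite{DK} show that the integrated absolute error is exponentially unlikely to be large when the responses are bounded. In density estimation, Hall~\cite{Hall} showed that the typical behavior of likelihood cross-validation depends on the interplay between the tails of the kernel and those of the data. Our threshold comes from a comparison of the same kind, at the level of large deviations. To our knowledge, neither the threshold nor the speeds below it have been identified before.

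\paragraph{Organization of the paper.}
Section~\ref{sec:setup} fixes the notation and the assumptions. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Setup and preliminaries for kernel regression}\label{sec:setup}

Let $D=(Z_1,\dots,Z_n)$, $n\ge2$, consist of independent copies of $Z=(X,Y)\in\R^d\times\R$. We write $\mu$ for the law of $Z$, $\nu$ for the law of $X$, and $D_{(-i)}$ for the dataset without $Z_i$.

\begin{definition}
Let $h>0$, $\delta\ge0$ and $K(x)=e^{-\|x\|^2/(2h^2)}$. For a dataset $D$ of length $r\ge1$, the \emph{kernel regression estimator with stabilizer $\delta$} is
\[
 T_D(x)=\sum_j w_j^D(x)Y_j,\qquad
 w_j^D(x)=\frac{K(x-X_j)}{\sum_lK(x-X_l)+r\delta}.
\]
For the empty dataset we put $T_D=0$.
\end{definition}

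The choice $\delta=0$ gives the Nadaraya--Watson estimator. Throughout, $q\in[1,2]$ is fixed. The conditional risk, its LOO estimate and the \emph{LOO error} are
\[
 L=\int|T_D(x)-y|^q\,d\mu(x,y),\qquad
 \hat L=\frac1n\sum_{i=1}^n|T_{D_{(-i)}}(X_i)-Y_i|^q,\qquad H=L-\hat L.
\]
Thus $H>0$ means that cross-validation underestimates the risk. We also put
\[
 h_*=\sqrt{q/2},\qquad \rho=\delta+\frac1n .
\]
The letters $c,C$ denote positive constants which may change from line to line and depend only on the parameters listed in the relevant statement. We write $a\asymp b$ for $cb\le a\le Cb$.

\subsection{Assumptions on the data}

The following assumption is in force in the whole paper.

\begin{assumption}\label{ass}
There is $\tau>0$ such that $\E[e^{Y^2/\tau^2}]\le2$.
\end{assumption}

Our lower bounds are proved in the following model, which satisfies Assumption~\ref{ass}.

\begin{definition}
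In the \emph{Gaussian model}, $X\sim N(0,I_d)$ and $Y=m(X)+\xi$, where $\xi\sim N(0,1)$ is independent of $X$ and $m$ is a measurable function with $\sup_x|m(x)|/(1+\|x\|)<\infty$.
\end{definition}

\subsection{The logarithmic Sobolev inequality}

As in~\cite{AV}, the law $\nu$ satisfies the logarithmic Sobolev inequality with constant $\sigma^2>0$ if $\mathrm{Ent}_\nu(f^2)\le2\sigma^2\E_\nu[\|\nabla f\|^2]$ for all smooth $f$. We use it only through the differential inequality in Herbst's argument \cite[Section 5.1]{Led}: if $F$ is $1$-Lipschitz, then $\psi(\lambda)=\log\E[e^{\lambda F(X)}]$ is finite and
\begin{equation}\label{eq:herbst}
 \frac{d}{d\lambda}\frac{\psi(\lambda)}{\lambda}\le\frac{\sigma^2}2,\qquad\lambda>0 .
\end{equation}
In~\cite{AV} the inequality is imposed on the joint law $\mu$. This implies Assumption~\ref{ass}, as well as the inequality for $\nu$ with the same constant. In the Gaussian model $\nu$ has constant $1$, and $\mu$ has a finite constant whenever $m$ is Lipschitz.

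\section{Main results}\label{sec:main}

We first treat a fixed bandwidth, above and below the threshold. We then give bounds which are uniform in the bandwidth, and finally in the dimension.

\subsection{Large bandwidths}

\begin{theorem}\label{thm:large}
Suppose that $\nu$ satisfies the logarithmic Sobolev inequality with constant $\sigma^2$, and let $\eps>0$. There are $c,C>0$, depending only on $\mu,q,\eps$, such that for all $h\ge\sigma h_*$, $\delta\ge0$ and $n\ge2$,
\[
 \P(|H|>\eps)\le Ce^{-cn}.
\]
\end{theorem}

\subsection{The exact speed for Gaussian data}

The next theorem is our main result. It shows in particular that the constant $h_*$ in Theorem~\ref{thm:large} cannot be lowered.

\begin{theorem}\label{thm:exact}
Consider the Gaussian model, and fix $h>0$ and $\eps>0$. If $h\ge h_*$, put $\eta=1$. If $h<h_*$, put
\begin{equation}\label{eq:eta}
 \theta=(h_*-h)^2,\qquad
 \eta=\left(\frac{\rho^{\,\theta}}{(\log(1/\rho))^{h/(2h_*)}}\right)^{1/(1+\theta)}.
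\end{equation}
There are $c,C,\rho_0>0$, depending only on $d,m,q,h,\eps$, such that for all $n$ and $\delta\ge0$ with $\rho=\delta+1/n\le\rho_0$,
\[
 e^{-Cn\eta}\le\P(H>\eps)\le e^{-cn\eta}.
\]
\end{theorem}

\begin{remark}
If $h<h_*$, then $\eta\to0$ along every sequence $\delta_n\to0$, so no vanishing stabilizer gives exponential concentration. A stabilizer $\delta_n=O(1/n)$ does not change the order of the speed at all.
\end{remark}

\begin{remark}\label{rem:heuristic}
The value of $\theta$ can be read off from the following balance, in which logarithmic factors are ignored. Emptying a half-space at distance $R$ from the origin has probability $e^{-n\eta}$, where $\eta=e^{-R^2/2}$. At distance $R+hs$, the kernel sum has then dropped to $n\eta e^{-s^2/2}$. When this equals $n\rho$, a group of $n\rho$ observations placed there controls the estimator. At a further cost $e^{-n\eta}$, their responses can be made as large as $\sqrt{\eta/\rho}=e^{s^2/4}$. Their contribution to the risk is $e^{qs^2/4-(R+hs)^2/2}$, which is of order one when $R=(h_*-h)s$.
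\end{remark}

\subsection{Bounds uniform in the bandwidth}

Consistent estimation requires $h\to0$. The next result covers this case, and its upper bounds need no assumption on the covariates.

\begin{theorem}\label{thm:uniform}
Let $\eps>0$. There are $c,C>0$, depending only on $d,q,\tau,\eps$, such that for all $h>0$, $\delta\ge0$ and $n\ge2$,
\begin{equation}\label{eq:uniform}
 \P(H<-\eps)\le Ce^{-cn},\qquad \P(H>\eps)\le C\exp\bigl(-cn^{2/(2+q)}\bigr).
\end{equation}
Conversely, in the Gaussian model there are $C',n_0$, depending only on $d,m,q,\eps$, such that for $\delta=0$, $n\ge n_0$ and all $h\le1/\log n$,
\begin{equation}\label{eq:uniform-lower}
 \P(H>\eps)\ge\exp\bigl(-C'n^{2/(2+q)}\bigr).
\end{equation}
\end{theorem}

\begin{remark}
The two tails of $H$ can therefore have different speeds. In a fixed dimension, only underestimation of the risk can fail to be exponentially unlikely.
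\end{remark}

\subsection{Bounds uniform in the dimension}

\begin{theorem}\label{thm:dimension}
Let $\eps>0$. There are $c,C>0$, depending only on $q,\tau,\eps$, such that for all $d\ge1$, $h>0$, $\delta\ge0$ and $n\ge2$,
\[
 \P(|H|>\eps)\le C\exp\bigl(-cn^{1/(1+q)}\bigr).
\]
Conversely, let $d=\lceil30\log n\rceil$, $\mu=N(0,I_{d+1})$, $h=1$ and $\delta=0$. Then $\P(H>\eps)\ge\exp(-C'n^{1/(1+q)})$ for all large $n$, where $C'$ depends only on $q,\eps$.
\end{theorem}

In the last example $h\ge\sigma h_*$. Hence the constants in Theorem~\ref{thm:large} cannot be chosen independently of the dimension.

\section{Examples}\label{sec:examples}

\subsection{Stabilized kernel regression}

The simulation in \cite[Section 5.3]{AV} uses the Gaussian model with $d=1$, $m(x)=\sin(10x)$, $q=1$ and $h=1/\sqrt{200}$. Here $\theta=81/200$, and for small $\rho$ Theorem~\ref{thm:exact} gives
\[
 -\log\P(H>\eps)\asymp n\,\rho^{81/281}\bigl(\log(1/\rho)\bigr)^{-10/281}.
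\]
Without the stabilizer, the speed is $n^{200/281}(\log n)^{-10/281}$. The stabilizer is thus essential for exponential concentration in this example. For a small fixed $\delta$ and $n\ge1/\delta$, the exponent is $\delta^{81/281}n$ up to the logarithmic factor. In comparison, the constant in the gradient bound of \cite[Section 4.7]{AV} is of order $\delta^{-2}$, which leads to an exponent of order $\delta^4n$.

\subsection{Consistent bandwidths}

Take the Gaussian model with $\delta=0$ and the usual bandwidth $h=n^{-1/(d+4)}$. By Theorem~\ref{thm:uniform}, in every fixed dimension the speed is $n^{2/3}$ for the absolute loss and $n^{1/2}$ for the quadratic loss. On the event constructed in the proof of~\eqref{eq:uniform-lower}, the norm $\|T_D\|_{L^q(\nu)}$ exceeds any prescribed constant. Hence, for large $n$,
\[
 \P\left(\int|T_D-m|\,d\nu>\eps\right)\ge e^{-Cn^{2/3}}.
\]
The exponential bound of~\cite{DK} for bounded responses therefore does not extend to Gaussian noise.

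\section{Proofs}\label{sec:proofs}

We begin with four lemmas. The first three reduce the problem to the contribution of large responses to the true risk. The fourth bounds this contribution for an arbitrary design.

For a function $\varphi$ of the response, write $T_D[\varphi](x)=\sum_jw_j^D(x)\varphi(Y_j)$. Let $g_b(y)=\max(\min(y,b),-b)$ and $\bar g_b(y)=y-g_b(y)$. We denote by $L_b,\hat L_b,H_b$ the quantities $L,\hat L,H$ computed after replacing every response, including the test response, by its image under $g_b$. Finally, put
\[
 U_b=\|T_D[\bar g_b]\|_{L^q(\nu)},\qquad \cE_b=\frac1n\sum_{j=1}^n\bar g_b(Y_j)^2 .
\]
In particular, $\cE_0=n^{-1}\sum_jY_j^2$.

The first lemma is an exponential inequality for bounded losses, in the tradition of~\cite{DW}. We prove it in the form needed here.

\begin{lemma}\label{lem:bounded}
Let $f_D(z)\in[0,1]$ be jointly measurable and defined for datasets of every length. Suppose that $\sum_j|f_D(z)-f_{D_{(-j)}}(z)|\le\kappa$ for all $D$ and $z$. Then, for $t>0$,
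\[
 \P\left(\Bigl|\int f_D\,d\mu-\frac1n\sum_{i=1}^nf_{D_{(-i)}}(Z_i)\Bigr|>\frac\kappa n+t\right)\le2e^{-nt^2/(4+8\kappa)}.
\]
\end{lemma}

\begin{proof}
Put $\bar f_D=f_D-\int f_D\,d\mu$. For $D$ of length $r\le n$, let $G_i=\bar f_{D_{(-i)}}(Z_i)$, $S=S(D)=\sum_iG_i$ and $S_i=S(D_{(-i)})$. We have
\[
 S-S_i=G_i+\sum_{j\ne i}\bigl(\bar f_{D_{(-j)}}(Z_j)-\bar f_{D_{(-i,-j)}}(Z_j)\bigr),
\]
so that $\sum_i|S-S_i|\le(1+2\kappa)n$. Let $\Psi_r(\lambda)=\E[e^{\lambda S}]$ for $\lambda\ge0$, with $\Psi_0=1$. Using $\E[G_i\mid D_{(-i)}]=0$, then $0\le1+G_i\le2$ and $e^a-e^b\le e^a(a-b)$, we obtain
\[
 \Psi_r'+r\Psi_r-r\Psi_{r-1}=\sum_i\E\bigl[(1+G_i)(e^{\lambda S}-e^{\lambda S_i})\bigr]\le2(1+2\kappa)n\lambda\Psi_r .
\]
Thus $\chi_r(\lambda)=e^{-(1+2\kappa)n\lambda^2}\Psi_r(\lambda)$ satisfies $\chi_r'\le r(\chi_{r-1}-\chi_r)$ and $\chi_r(0)=1$. If $\chi_{r-1}\le1$, then $e^{r\lambda}(\chi_r-1)$ is nonincreasing, and so $\chi_r\le1$. By induction $\chi_n\le1$, and Chernoff's bound gives $\P(S>nt)\le e^{-nt^2/(4+8\kappa)}$ for $r=n$. The same argument applies to $1-f$. Finally, $\int f_D\,d\mu$ differs from the average of the $\int f_{D_{(-i)}}\,d\mu$ by at most $\kappa/n$.
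\end{proof}

We apply the lemma to weighted averages $A_D(x)=\sum_jk_ja_j/\sum_jk_j$. Here $k_j>0$ and $a_j$ are functions of $(x,Z_j)$, the $a_j$ lie in an interval $J$ containing $0$, and $A_\emptyset=0$. Since $A_D-A_{D_{(-j)}}=k_j(a_j-A_{D_{(-j)}})/\sum_lk_l$, we have
\begin{equation}\label{eq:average}
 \sum_j|A_D(x)-A_{D_{(-j)}}(x)|\le|J| .
\end{equation}
The estimator $T_D[g_b]$ has this form, with $k_j=K(x-X_j)+\delta$, $a_j=K(x-X_j)g_b(Y_j)/k_j$ and $J=[-b,b]$. Hence Lemma~\ref{lem:bounded} applies to $(2b)^{-q}|T_D[g_b](x)-g_b(y)|^q$ with $\kappa=2$. Absorbing the term $\kappa/n$ into the constants, we get
\begin{equation}\label{eq:Hb}
 \P(|H_b|>t)\le C\exp\bigl(-cnt^2/b^{2q}\bigr),\qquad b,t>0,
\end{equation}
with absolute $c$ and $C$.

The next lemma adapts the cone argument of Stone~\cite{Stone}.

\begin{lemma}\label{lem:cones}
Let $N_{ij}$ be the number of $l\notin\{i,j\}$ with $\|X_i-X_l\|\le\|X_i-X_j\|$. There is $\gamma\ge1$, depending only on $d$, such that for every dataset and every $j$,
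\[
 \sum_{i\ne j}\frac1{1+N_{ij}}\le\gamma\log(en),\qquad \sum_{i\ne j}w_j^{D_{(-i)}}(X_i)\le\gamma .
\]
\end{lemma}

\begin{proof}
We may assume that $X_j=0$, $h=1$ and $\delta=0$. Below, ``points'' are the $X_i$ with $i\ne j$. Partition $\R^d$ into finitely many cones, in each of which $\langle x,y\rangle\ge\frac34\|x\|\|y\|$. If $x,y$ lie in one cone and $\|y\|\le\|x\|$, then
\begin{equation}\label{eq:cone}
 \|x-y\|^2\le\|x\|^2-\tfrac12\|x\|\|y\|.
\end{equation}
Hence the $k$th shortest point $X_i$ of a cone has $N_{ij}\ge k-1$, which gives the first bound.

For the second bound, partition $\R^d$ into cubes of diameter $1$. A cube $Q$ with $N\ge2$ points contributes at most $N\sup_QK/((N-1)e^{-1/2})\le4\sup_QK$, which is summable over the cubes. Now consider the points that are alone in their cubes. Discard those of norm at most $1$, and then the shortest remaining one in each cone. The number of discarded points is bounded in terms of $d$, and each contributes at most $1$. Every other such point $X_i$ shares its cone with a different point $X_l$ satisfying $1\le\|X_l\|\le\|X_i\|$. By~\eqref{eq:cone}, it contributes at most $K(X_i)/K(X_i-X_l)\le e^{-\|X_i\|/4}$. This is again summable over the cubes.
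\end{proof}

The weights sum to at most one, so Jensen's inequality and Lemma~\ref{lem:cones} give
\begin{equation}\label{eq:stone}
 \sum_iT_{D_{(-i)}}[\varphi](X_i)^2\le\gamma\sum_j\varphi(Y_j)^2 .
\end{equation}
Next, $\bar g_b(y)^2\le(y^2-b^2)_+$ implies $\E[e^{\bar g_b(Y)^2/\tau^2}]\le1+2e^{-b^2/\tau^2}$. Consequently,
\begin{equation}\label{eq:energy}
 \|\bar g_b(Y)\|_2^2\le2\tau^2e^{-b^2/\tau^2},\qquad
 \P(\cE_b>t)\le e^{-nt/(2\tau^2)}\quad\text{for }t\ge4\tau^2e^{-b^2/\tau^2}.
\end{equation}

\begin{lemma}\label{lem:reduction}
Let $\eps>0$.
\begin{enumerate}
\item[(a)] There are $\eps_1,b_0,c,C>0$, depending only on $d,q,\tau,\eps$, such that for $b\ge b_0$,
\[
 \P(H>\eps)\le\P(U_b>\eps_1)+Ce^{-cn/b^{2q}}.
\]
\item[(b)] For every $C_0$ there is $A_0$, depending only on $C_0,d,q,\tau,\eps$, such that $\cE_0\le C_0$ and $\|T_D\|_{L^q(\nu)}\ge A_0$ together imply $H>\eps$.
\end{enumerate}
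\end{lemma}

\begin{proof}
Minkowski's inequality, $q\le2$ and~\eqref{eq:stone} give
\begin{equation}\label{eq:minkowski}
\begin{gathered}
 \hat L^{1/q}\le2\gamma\sqrt{\cE_0},\qquad |\hat L^{1/q}-\hat L_b^{1/q}|\le2\gamma\sqrt{\cE_b},\\
 |L^{1/q}-L_b^{1/q}|\le U_b+\|\bar g_b(Y)\|_2 .
\end{gathered}
\end{equation}
Part (b) follows from the first of these bounds and $L^{1/q}\ge\|T_D\|_{L^q(\nu)}-\|Y\|_2$.

By Assumption~\ref{ass}, $\P(\cE_0>2\tau^2)\le e^{-n}$. Outside this event $\hat L\le C$, so there is $\eps_1>0$ such that
\begin{equation}\label{eq:roots}
 \P(\pm H>\eps)\le e^{-n}+\P\bigl(\pm(L^{1/q}-\hat L^{1/q})>4\eps_1\bigr).
\end{equation}
By~\eqref{eq:minkowski} and $|L_b^{1/q}-\hat L_b^{1/q}|\le|H_b|^{1/q}$,
\[
 L^{1/q}-\hat L^{1/q}\le U_b+\|\bar g_b(Y)\|_2+|H_b|^{1/q}+2\gamma\sqrt{\cE_b}.
\]
Part (a) now follows from~\eqref{eq:Hb} and~\eqref{eq:energy}, with $b_0\ge1$ large enough.
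\end{proof}

The last lemma averages a hold-out bound over all splits of the sample, a device due to Hoeffding~\cite{Hoe}.

\begin{lemma}\label{lem:split}
Let $\varphi:\R\to[0,1]$ be measurable and $u>0$. With probability at least $1-e^{-u}$,
\[
 \int T_D[\varphi]\,d\nu\le\frac{8\gamma\log(en)}n\sum_j\varphi(Y_j)+\frac{16u}n .
\]
\end{lemma}

\begin{proof}
The left-hand side is largest for $\delta=0$, which we assume. For $A\subset\{1,\dots,n\}$, let $D_A=(Z_j)_{j\in A}$ and
\[
 \Delta_A=\frac{|A^c|}2\int T_{D_A}[\varphi]\,d\nu-\sum_{i\in A^c}T_{D_A}[\varphi](X_i).
\]
Conditioning on $D_A$ and using $e^{-x}\le1-x/2$ on $[0,1]$, we find $\E[e^{\Delta_A}]\le1$. By convexity, the average $\bar\Delta$ of $\Delta_A$ over all $2^n$ sets satisfies the same bound. Hence $\P(\bar\Delta>u)\le e^{-u}$.

Now fix the data and let $A$ be uniformly random. For $j\in A$ we have $w_j^{D_A}\ge w_j^D$, and the mean of $|A^c|\mathbf 1_{\{j\in A\}}$ is $(n-1)/4\ge n/8$. Given $j\in A$ and $i\notin A$, we have $w_j^{D_A}(X_i)\le1/(1+B)$, where $B$ is binomial with parameters $N_{ij}$ and $1/2$. The mean of $1/(1+B)$ is at most $2/(1+N_{ij})$. By Lemma~\ref{lem:cones},
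\[
 \bar\Delta\ge\frac n{16}\int T_D[\varphi]\,d\nu-\frac{\gamma\log(en)}2\sum_j\varphi(Y_j).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

\paragraph{Step 1: Overestimation.}
Put $V_D=T_D[|\bar g_b|]$ and $W_D=V_D/(1+V_D)$. Then $W_D$ is a weighted average as in~\eqref{eq:average}, with $J=[0,1]$ and
\[
 k_j=K(x-X_j)\bigl(1+|\bar g_b(Y_j)|\bigr)+\delta,\qquad a_j=K(x-X_j)|\bar g_b(Y_j)|/k_j .
\]
By~\eqref{eq:stone}, $n^{-1}\sum_iW_{D_{(-i)}}(X_i)\le\gamma\sqrt{\cE_b}$. Fix a large $b$. By Lemma~\ref{lem:bounded}, \eqref{eq:Hb} and~\eqref{eq:energy}, outside an event of probability $Ce^{-cn}$ we have
\[
 \sqrt{\cE_b}\le b^{-3},\qquad\int W_D\,d\nu\le2\gamma b^{-3},\qquad|H_b|^{1/q}\le\eps_1 .
\]
Pointwise,
\[
 |T_D[g_b](x)-g_b(y)|\le|T_D(x)-y|+|\bar g_b(y)|+\min\{2b,V_D(x)\},
\]
and the last term is at most $(1+2b)W_D(x)$. Since $\|W_D\|_{L^q(\nu)}^2\le\int W_D\,d\nu$, this and~\eqref{eq:minkowski} yield
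\[
 \hat L^{1/q}-L^{1/q}\le2\gamma b^{-3}+\eps_1+\|\bar g_b(Y)\|_2+(1+2b)\sqrt{2\gamma b^{-3}}.
\]
For $b$ large enough the right-hand side is below $4\eps_1$. By~\eqref{eq:roots}, this proves the first bound in~\eqref{eq:uniform}.

\paragraph{Step 2: Underestimation.}
Let $u=c_0n^{2/(2+q)}$ and $b=2\tau\sqrt{\log n}$. We may assume that $n$ is large. By~\eqref{eq:energy} at level $b/2$, we have $n\cE_{b/2}\le2\tau^2u$ with probability at least $1-e^{-u}$. On this event $\bar g_b(Y_j)^2\le2\tau^2u$ for all $j$, and at most $2u/\log n$ responses satisfy $|Y_j|>b$. Apply Lemma~\ref{lem:split} to $\varphi(y)=\mathbf 1_{\{|y|>b\}}$. By Jensen's inequality, with probability at least $1-2e^{-u}$,
\[
 U_b^q\le(2\tau^2u)^{q/2}\int T_D[\varphi]\,d\nu\le\frac{Cu^{1+q/2}}n=Cc_0^{1+q/2}.
\]
Choose $c_0$ so that this is at most $\eps_1^q$. Since $n/b^{2q}\ge cn/\log^2n$, Lemma~\ref{lem:reduction}(a) gives the second bound in~\eqref{eq:uniform}.

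\paragraph{Step 3: The lower bound.}
Let $\beta=n^{-q/(2+q)}$, $r=(\log n)^{-1/2}$ and $M=A\beta^{-1/q}$ with $A\ge1$, so that $M^2=A^2n\beta$. For large $n$ there is $x_0$ with $\nu(B(x_0,r))=\beta$, and $\|x_0\|\le C\sqrt{\log n}$. The Gaussian density varies by a bounded factor on $B(x_0,4r)$, so this ball has mass at most $C\beta$. Consider the event
\[
 X_1\in B(x_0,r),\quad Y_1\in[M,M+1],\quad X_j\notin B(x_0,4r)\ \ (j\ge2),\quad\sum_{j\ge2}Y_j^2\le4n\E[Y^2].
\]
By Markov's inequality, the last condition has conditional probability at least $1/2$ given the others. The event therefore has probability at least $\frac12\beta e^{-CM^2}(1-C\beta)^n\ge e^{-C'A^2n\beta}$.

On this event, for $x\in B(x_0,r)$ and $j\ge2$, we have $\|x-X_1\|\le2r$ and $\|x-X_j\|\ge3r$. Since $h\le1/\log n$, it follows that $w_j^D(x)\le e^{-5r^2/(2h^2)}\le n^{-2}$. Thus $T_D\ge M/2$ on $B(x_0,r)$, and $\|T_D\|_{L^q(\nu)}\ge A/2$. Also $\cE_0\le4\E[Y^2]+1$ for large $n$. Taking $A$ large, we obtain~\eqref{eq:uniform-lower} from Lemma~\ref{lem:reduction}(b).\qed

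\subsection{Proof of Theorem~\ref{thm:large}}

For a fixed bandwidth we estimate $U_b$ through a negative moment of the kernel sum. Put
\[
 k_D(x)=\frac1n\sum_jK(x-X_j),\qquad I_D=\int(k_D+\rho)^{-q/2}\,d\nu .
\]
Since $K\le1$, we have $w_j^D\le\min\{1,(nk_D+n\delta)^{-1}\}\le2/(n(k_D+\rho))$. By Jensen's inequality $T_D[\bar g_b]^2\le2\cE_b/(k_D+\rho)$, and hence
\begin{equation}\label{eq:negative}
 U_b^q\le(2\cE_b)^{q/2}I_D .
\end{equation}

By rescaling the covariates, we may assume that $\sigma=1$. For a finite subset $S$ of the support of $\nu$, let $F(x)=\operatorname{dist}(x,S)$. As $S$ increases to a dense subset of the support, $\E[e^{F(X)}]\to1$ by dominated convergence. Fix $S$ such that $\psi(1)=\log\E[e^{F(X)}]\le1/4$. Integrating~\eqref{eq:herbst} from $1$ rather than from $0$ gives
\[
 \psi(\lambda)\le\frac{\lambda^2}2-\frac\lambda4,\qquad\lambda\ge1 .
\]
Therefore $\P(F(X)>t)\le e^{-(t+1/4)^2/2}$ for $t\ge1$, and so $\E[e^{(F(X)+1/8)^2/2}]<\infty$.

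Each ball $B(x,1/8)$ with $x\in S$ has positive mass. Outside an event of probability $Ce^{-cn}$, each of these balls contains at least $cn$ covariates. Then $k_D\ge c\,e^{-(F+1/8)^2/(2h^2)}$ everywhere. The condition $h\ge h_*$ says that $q/(4h^2)\le1/2$, and it follows that $I_D\le C$. Choose $t>0$ with $C(2t)^{q/2}\le\eps_1^q$, and then fix $b\ge b_0$ so large that~\eqref{eq:energy} applies to this $t$. By~\eqref{eq:negative}, $\P(U_b>\eps_1)\le Ce^{-cn}$. Lemma~\ref{lem:reduction}(a) and the first bound in~\eqref{eq:uniform} finish the proof.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Suppose first that $h\ge h_*$. The upper bound follows from Theorem~\ref{thm:large}, since $n\ge1/\rho_0$. For the lower bound, fix a large $M$ and take $\rho_0\le1/M$. With probability at least $e^{-Cn}$, all covariates lie in $B=B(0,h)$ and all responses lie in $[M,M+1]$. On $B$, the full and deleted estimators then take values in $[M/(1+e^2\delta),M+1]\subset[M-8,M+1]$. Hence $\hat L\le81$, whereas $L^{1/q}\ge(M-8)\nu(B)^{1/q}-\|Y\|_2$. This gives $H>\eps$ for large $M$.

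From now on $a=h_*-h>0$. All asymptotic statements refer to $\rho\to0$.

\paragraph{Step 1: The scales.}
Put $\ell=\log(1/\rho)$ and $p(r)=\ell^{-1/2}e^{-r^2/2}$. Define $s(r)>0$, $R>0$, $s_*$ and $R_*$ by
\[
 p(r)e^{-s(r)^2/2}=\rho,\qquad p(R)=\eta,\qquad s_*=s(R),\qquad R_*=R+hs_* .
\]
Then $e^{-s_*^2/2}=\rho/\eta$ and $s_*^2\sim2\ell/(1+\theta)$. Formula~\eqref{eq:eta} can be written as $\eta=(\rho/\eta)^{\theta}\ell^{-h/(2h_*)}$, which means that $R^2=a^2s_*^2-(a/h_*)\log\ell$. Hence
\[
 R=as_*-\frac{\log\ell}{2h_*s_*}+O\left(\frac{\log^2\ell}{\ell^{3/2}}\right),\qquad R_*^2=h_*^2s_*^2-\log\ell+o(1).
\]
Since $h_*^2=q/2$, we obtain the balance described in Remark~\ref{rem:heuristic}:
\begin{equation}\label{eq:balance}
 p(R_*)=(1+o(1))(\rho/\eta)^{q/2}.
\end{equation}
Moreover, uniformly for $r\in[R,R+1]$,
\begin{equation}\label{eq:ratio}
 r\asymp s(r)\asymp\sqrt\ell,\qquad r/s(r)\to a .
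\end{equation}
Using $s'(r)=-r/s(r)$, we compute
\[
 \frac d{dr}\log\frac{p(r+hs(r))}{p(r)}=-hs(r)\left(1-\frac{r^2}{s(r)^2}-\frac{hr}{s(r)}\right).
\]
The last factor tends to $1-ah_*$, which is positive because $a<h_*\le1$. Consequently,
\begin{equation}\label{eq:monotone}
 p(r+hs(r))\le\frac{p(r)}\eta\,p(R_*),\qquad r\in[R,R+1].
\end{equation}
This inequality will show that several small holes in the design do no more harm than a single large one. Note finally that $1/\eta$, $\eta/\rho$ and $n\eta\ge\eta/\rho$ all exceed a positive power of $1/\rho$, and so dominate every power of $\ell$.

\paragraph{Step 2: A good event for the covariates.}
Partition the unit sphere into sets of diameter at most $C\ell^{-1/2}$ and surface measure of order $\ell^{-(d-1)/2}$. One may take the Voronoi cells of a maximal $\ell^{-1/2}$-separated set, or the two points of the sphere if $d=1$. Let $\Gamma_k$ be the corresponding sectors of $\R^d$. For $0\le i\le\lfloor\sqrt\ell\rfloor$, put $r_i=R+i\ell^{-1/2}$ and define the cells
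\[
 Q_{k,i}=\{x\in\Gamma_k:r_i\le\|x\|<r_i+\ell^{-1/2}\}.
\]
There are at most $C\ell^{d/2}$ cells, and $\nu(Q_{k,i})\asymp p(r_i)$ by~\eqref{eq:ratio}. We also cover $B(0,R)$ by at most $C\ell^{d/2}$ unit balls centered in $B(0,R)$. There is $c_1>0$ such that all these balls, and all the cells $Q_{k,0}$, have mass at least $c_1\eta$.

Call a set $Q$ \emph{deficient} if it contains fewer than $n\nu(Q)/2$ covariates. For a fixed set this has probability at most $e^{-n\nu(Q)/8}$, by Chernoff's bound. Let $\mathcal G$ be the event that none of the unit balls is deficient and that the deficient cells have total mass less than $c_1\eta$. A union of deficient cells is deficient, so a union bound over all families of cells gives
\begin{equation}\label{eq:good}
 \P(\mathcal G^c)\le2^{C\ell^{d/2}}e^{-c_1n\eta/8}\le e^{-cn\eta}.
\end{equation}

Assume that $\mathcal G$ occurs. Then no $Q_{k,0}$ is deficient. Let $R_k\in[R,R+1]$ be the largest $r_i$ for which $Q_{k,i}$ is not deficient, and put $s_k=s(R_k)$. Either the next cell of the sector is deficient, and it has mass at least $cp(R_k)$, or there is no next cell and $R_k\ge R+1/2$. Therefore
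\begin{equation}\label{eq:holes}
 \sum_kp(R_k)\le C\eta+C\ell^{(d-1)/2}\eta e^{-R/2}\le C\eta .
\end{equation}

\paragraph{Step 3: The upper bound.}
We claim that $I_D\le C\eta^{-q/2}$ on $\mathcal G$. If $x\in\Gamma_k$ and $\|x\|\le R_k$, then one of the unit balls or the cell $Q_{k,0}$ lies within a bounded distance of $x$. Thus $k_D(x)\ge c\eta$, and these $x$ contribute at most $C\eta^{-q/2}$ to $I_D$. The region $\|x\|>2\sqrt\ell$ contributes at most $\rho^{-1}\P(\|X\|>2\sqrt\ell)\le C$.

It remains to consider $x\in\Gamma_k$ with $\|x\|=R_k+ht\le2\sqrt\ell$ and $t\ge0$. For $y$ in the cell of $\Gamma_k$ with inner radius $R_k$,
\[
 \|x-y\|^2=(\|x\|-\|y\|)^2+\|x\|\|y\|\Bigl\|\frac x{\|x\|}-\frac y{\|y\|}\Bigr\|^2\le h^2t^2+C .
\]
This cell is not deficient, so $k_D(x)\ge cp(R_k)e^{-t^2/2}=c\rho e^{(s_k^2-t^2)/2}$. In polar coordinates, the factor $\|x\|^{d-1}$ is compensated by the angular measure of the sector. The contribution of these $x$ is therefore at most
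\[
 C\rho^{-q/2}\int_0^\infty e^{-J_k(t)}\,dt,\qquad
 J_k(t)=\frac{(R_k+ht)^2}2+\frac{h_*^2}2(s_k^2-t^2)_+ .
\]
On $[0,s_k]$ the function $J_k$ is concave, because $h<h_*$. By~\eqref{eq:ratio},
\[
 J_k(0)-J_k(s_k)=\tfrac12\bigl(R_k^2+h_*^2s_k^2-(R_k+hs_k)^2\bigr)=\bigl(\tfrac12a^2+o(1)\bigr)s_k^2 .
\]
On $(s_k,\infty)$ we have $J_k'\ge hR$. Hence $J_k(t)\ge J_k(s_k)+c\sqrt\ell\,|t-s_k|$ for all $t\ge0$, and the integral is at most $Cp(R_k+hs_k)$. Summing over the sectors and using~\eqref{eq:monotone}, \eqref{eq:holes} and~\eqref{eq:balance}, we get
\[
 \rho^{-q/2}\sum_kp(R_k+hs_k)\le C\rho^{-q/2}p(R_*)\le C\eta^{-q/2}.
\]
This proves the claim.

Take $b=\tau\sqrt\ell$. By~\eqref{eq:negative}, there is $c_2>0$ such that $U_b\le\eps_1$ on $\mathcal G\cap\{\cE_b\le c_2\eta\}$. As $e^{-b^2/\tau^2}=\rho=o(\eta)$, the bound~\eqref{eq:energy} gives $\P(\cE_b>c_2\eta)\le e^{-cn\eta}$. By Lemma~\ref{lem:reduction}(a) and~\eqref{eq:good},
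\[
 \P(H>\eps)\le2e^{-cn\eta}+Ce^{-cn/\ell^q}\le e^{-c'n\eta}.
\]

\paragraph{Step 4: The lower bound.}
Let $A\ge1$ be a constant to be chosen. In this step $c$ and $C$ do not depend on $A$. Put
\[
 N=\lceil n\rho\rceil\le2n\rho,\qquad M=A\sqrt{\eta/\rho},\qquad B=[R_*,R_*+1]\times[-1,1]^{d-1}.
\]
Then $\nu(B)\ge cp(R_*)$. Write $X_j^1$ for the first coordinate of $X_j$, and let $\mathcal F$ be the event
\[
 X_j\in B\text{ and }Y_j\in[M,M+1]\quad(j\le N),\qquad X_j^1\le R\quad(j>N).
\]
We have $|m|\le C\sqrt\ell$ on $B$, $\log(1/\nu(B))\le C\ell$ and $\ell=o(M^2)$. Also $\P(X^1>R)\le C\eta$. Hence
\[
 \P(\mathcal F)\ge e^{-CNM^2}(1-C\eta)^n\ge e^{-C'A^2n\eta}.
\]

For $j>N$, put $K_j^*=\exp(-(R_*-X_j^1)^2/(2h^2))$. On $\mathcal F$ we have $K(x-X_j)\le K_j^*$ for all $x\in B$. For $y=R-t$ with $t\ge0$,
\[
 \exp\left(-\frac{(R_*-y)^2}{2h^2}-\frac{y^2}2\right)\le e^{-(s_*^2+R^2)/2}e^{-t(s_*/h-R)}\le\rho\sqrt\ell\,e^{-ct\sqrt\ell},
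\]
where we used~\eqref{eq:ratio} and $ah<1$. Furthermore, $\E[|Y|\mid X^1=R-t]\le C(\sqrt\ell+t)$. Integrating in $t$, we find for $j>N$ that
\[
 \E[K_j^*\mid\mathcal F]\le C\rho,\qquad\E[K_j^*|Y_j|\mid\mathcal F]\le C\rho\sqrt\ell .
\]
Also $\E[Y_j^2\mid\mathcal F]\le2\E[Y^2]$. By Markov's inequality, with conditional probability at least $1/2$,
\[
 \sum_{j>N}K_j^*\le Cn\rho,\qquad\sum_{j>N}K_j^*|Y_j|\le Cn\rho\sqrt\ell,\qquad\sum_{j>N}Y_j^2\le Cn .
\]
On this event and for $x\in B$, the numerator of $T_D(x)$ is at least $cNM-Cn\rho\sqrt\ell\ge c'n\rho M$. The denominator is at most $N+Cn\rho+n\delta\le C'n\rho$. Thus $T_D\ge cM$ on $B$, and~\eqref{eq:balance} gives
\[
 \|T_D\|_{L^q(\nu)}\ge cMp(R_*)^{1/q}\ge c'A .
\]
At the same time, $\cE_0\le C+8A^2\eta$. We choose $A$ according to Lemma~\ref{lem:reduction}(b) with $C_0=C+1$, and then $\rho_0$ so small that $8A^2\eta\le1$. It follows that $\P(H>\eps)\ge\P(\mathcal F)/2$, which completes the proof.\qed

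\subsection{Proof of Theorem~\ref{thm:dimension}}

Put $M=n^{1/(2+2q)}$. We may assume that $n$ is large. With probability at least $1-2ne^{-M^2/\tau^2}$, all responses in the sample lie in $[-M,M]$. Then $\hat L=\hat L_M$ and
\[
 |L-L_M|\le\E\bigl[(2|Y|)^q\mathbf 1_{\{|Y|>M\}}\bigr]\le\eps/2 .
\]
The upper bound follows from~\eqref{eq:Hb}, because $n/M^{2q}=M^2=n^{1/(1+q)}$.

The lower bound uses the fact that, in high dimension, an observation near the origin is closer to almost every point than the rest of the sample is. Maurer~\cite{Mau} uses this effect for the missing mass, and the regime $d\asymp\log n$ is studied for kernel smoothing in~\cite{ZP}.

Let $\varsigma(u)=1/(1+e^{-u})$ and $c_*=\E[\varsigma(2X^1)^q\operatorname{sgn}X^1]>0$, and put $t=2\eps/(c_*M^q)$. Let $e_1$ be the first basis vector. Define a product law $\mathbb Q$ for $D$ as follows:
\begin{itemize}
\item $Z_1$ has law $\mu$ conditioned on $\|x-e_1\|\le1/n$ and $y\in[M,M+1]$;
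\item $Z_2$ has law $\mu$ conditioned on $\|x+e_1\|\le1/n$ and $|y|\le1$;
\item $Z_3,\dots,Z_n$ have density $1-t\operatorname{sgn}x^1\le2$ with respect to $\mu$.
\end{itemize}
The relative entropy of $\mathbb Q$ with respect to $\P$ satisfies
\[
 \mathrm{KL}(\mathbb Q\,\|\,\P)\le Cd\log n+CM^2+nt^2\le C'M^2 .
\]
For every event $E$ we have $\mathbb Q(E)\log(1/\P(E))\le\mathrm{KL}(\mathbb Q\,\|\,\P)+\log2$. It therefore suffices to show that $H\to2\eps$ in $\mathbb Q$-probability.

Let $T^*$ be the estimator fitted to $(Z_1,Z_2)$, that is,
\[
 T^*(x)=Y_2+(Y_1-Y_2)\,\varsigma\bigl(\langle x,X_1-X_2\rangle-\tfrac12\|X_1\|^2+\tfrac12\|X_2\|^2\bigr),
\]
and put $\zeta(x,y)=M^{-q}|T^*(x)-y|^q$. Uniformly over the admissible $Z_1,Z_2$, the $L^2(\mu)$ distance between $\zeta$ and $\varsigma(2x^1)^q$ tends to zero. Conditionally on $Z_1,Z_2$, the variables $\zeta(Z_i)$, $i\ge3$, are thus independent with bounded variance and mean $\int\zeta\,d\mu-t(c_*+o(1))$. Since $M^q=o(\sqrt n)$, Chebyshev's inequality gives
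\begin{equation}\label{eq:two-point}
 M^q\left(\int\zeta\,d\mu-\frac1n\sum_{i\ge3}\zeta(Z_i)\right)\to2\eps\qquad\text{in $\mathbb Q$-probability.}
\end{equation}

It remains to replace $T^*$ by the full and deleted estimators. In any dataset containing $Z_1$, the weight of $Z_j$ at $x$ is at most $\min\{1,K(x-X_j)/K(x-X_1)\}$. For independent standard Gaussian vectors $X,X'$ and $\|x_1\|\le2$,
\[
 \E\sqrt{\frac{K(X-X')}{K(X-x_1)}}
 =\E\exp\left(-\frac{\|X'\|^2}8-\frac{\langle X',x_1\rangle}4+\frac{3\|x_1\|^2}8\right)
 \le C\left(\frac54\right)^{-d/2}\le Cn^{-3}.
\]
So the total weight of the observations with index $j\ge3$ has $\mathbb Q$-mean at most $Cn^{-2}$. This holds both in $T_D(X)$ for a fresh $X$ and in $T_{D_{(-i)}}(X_i)$ for $i\ge3$.

With $\mathbb Q$-probability tending to one, $\max_j|Y_j|\le M+1$. On this event each of these predictions differs from that of $T^*$ by at most $2(M+1)$ times the above total weight. Replacing them by $T^*$ thus changes $L$ and $\hat L$ by $O(M^qn^{-2})$ in mean. The terms $i=1,2$ of $\hat L$ contribute $O(M^q/n)$. Hence $H$ differs from the left-hand side of~\eqref{eq:two-point} by a quantity tending to zero in $\mathbb Q$-probability.\qed

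\section{Conclusions}\label{sec:conclusion}

For Gaussian kernel regression, the logarithmic Sobolev constant gives a bandwidth above which LOO cross-validation concentrates exponentially without stabilization, and Gaussian data show that this bandwidth is optimal. Below it, the stabilizer of~\cite{AV} changes the tail of the LOO error, by the amount given in Theorem~\ref{thm:exact}. In particular, no conditioning argument can recover an exponential bound for the unmodified estimator in that range.

Our results concern a fixed deviation $\eps$, and they determine the speed only up to constant factors. We have not identified the rate function, nor the transition to deviations of order $n^{-1/2}$. The value of the threshold also depends on the Gaussian shape of the kernel. Inequality~\eqref{eq:negative} holds for every positive kernel bounded by one, and it may serve as a starting point for finding the thresholds of other kernels.

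\end{document}
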